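# Rotation Invariance Makes Large-Margin Learning Private, at a Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private classification with a margin, for an arbitrary class of classifiers that is closed under rotations of the input. We give an $\varepsilon$-DP algorithm with empirical zero-one risk
$$\frac{|S_{\rm out}|}{n}+\tilde O\left(\frac{V^2}{\gamma^2\varepsilon n}\right),$$
and a similar population risk. Here $S_{\rm out}$ is any subset of the $n$ examples whose removal leaves the rest separable with margin $\gamma$, and $V$ is the VC dimension of the class at margin $\gamma/4$. The algorithm knows neither $\gamma$ nor $S_{\rm out}$, and the input dimension does not appear. Hence, for rotation-invariant classes, dimension-free margin learning and dimension-free *private* margin learning are equivalent. We prove that the second term is optimal for pure DP, up to logarithms, jointly in $V,\gamma,\varepsilon$ and $n$. Even under approximate DP, $\tilde\Omega(V^{3/2}/\gamma^2)$ examples can be necessary.

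## 1 Introduction

We ask when private classification can avoid paying for the dimension of the data. Without privacy, the usual explanation of dimension-free generalization is a large margin, and it applies to many nonlinear models. With privacy, the explanation is well understood for halfspaces. Nguyen et al. (2020) obtain risk $\tilde O(1/(\gamma^2\varepsilon n))$, and Wang, Zhu and Wang (2025) adapt to the best large-margin subset of the data.

These results use the form of the classifier: a random projection $\Phi$ turns a good separator $w$ into a good separator $\Phi w$. A general classifier has no weights to project. Nor does learnability imply private learnability in general. Thresholds placed on $d$ orthonormal vectors have VC dimension one and constant margin, yet their private sample complexity grows with $d$ (Alon et al., 2019).

That example singles out a coordinate system. Halfspaces, dot-product kernel machines and fully connected networks with Euclidean norm constraints do not. This suggests a question:

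*If a class has no preferred coordinates and can be learned with a margin independently of the dimension, can it always be learned privately in the same way, and at what cost?*

It can, and we determine the cost under pure DP.

| Source | Class | Population risk, up to logarithms | Polynomial time? |
|---|---|---|---|
| Nguyen et al. (2020) | halfspaces, realizable | $\frac1{\gamma^2\varepsilon n}$ | yes |
| Wang et al. (2025) | halfspaces | $\frac{\lvert S_{\rm out}\rvert}{\gamma n}+\frac1{\gamma^2\varepsilon n}$ | yes |
| Theorem 4.1 | every rotation-invariant class | $\frac{\lvert S_{\rm out}\rvert}{n}+\frac{V^2}{\gamma^2\varepsilon n}$ | no |
| Theorem 4.2 | some rotation-invariant class | at least $\min\{1,\frac{V^2}{\gamma^2\varepsilon n}\}$ | any running time |

*Table 1. The first two rows use approximate DP and the last two use pure DP. The non-private realizable rate is $V/n$.*

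### 1.1 Our Contribution

**A private margin bound for every rotation-invariant class.** Theorem 4.1 assumes no convexity, smoothness or parametrization. The main observation is that a random projection acts like a rotation on each small set of examples. The projected dataset need not be separable, but all its small subsets are, and this suffices.

**A matching lower bound.** For halfspaces, the private and non-private sample sizes agree up to logarithms when $\varepsilon$ is constant. Theorem 4.2 shows that in general both the square on $V$ and the factor $\gamma^{-2}$ are needed. The hard class consists of the rotations of a code whose words can be recognized from their inner products.

### 1.2 Related Work

**Private learning with a margin.** This line begins with Blum et al. (2005). Nguyen et al. (2020) bring in random projections, which Arriaga and Vempala (2006) had used without privacy. The closest work is Bassily et al. (2022a), who analyze linear predictors, kernels and one family of neural networks separately. Their network bound depends on the width, and Bassily et al. (2022b) ask whether such dependence can be removed. We take the inlier-outlier form of the guarantee and the doubling grid of margins from Wang et al. (2025).

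**General private learning.** Pure-DP sample complexity is characterized by probabilistic representations (Beimel et al., 2019), or equivalently by one-way communication (Feldman and Xiao, 2015). Under approximate DP, total classes of Littlestone dimension $D$ need $O(D\log D)$ examples (Moran and Yan, 2026), and Dharangutte and Sanyal (2026) give an exact characterization. None of these parameters is bounded by a function of the VC dimension. For density estimation, Afzali et al. (2026) show that learnability does imply private learnability.

**Techniques.** A margin class is a partial concept class in the sense of Alon et al. (2021). Like them, we take majorities of the one-inclusion predictors of Haussler et al. (1994), here through the minimax argument of Moran and Yehudayoff (2016). Preserving whole subspaces by a random projection follows Sarlós (2006). The approximate-DP lower bound uses fingerprinting (Bun et al., 2014) in the score form of Cai et al. (2023).

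## 2 Preliminary

**Symbols and notations.** $\mathcal B^d$ is the Euclidean unit ball. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural. $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms. No hidden factor depends on $d$.

**Differential privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in E)+\delta$ for every event $E$ and all $S,S'$ that differ in one example. When $\delta=0$ we say $\varepsilon$-DP, or pure DP.

**Geometric margin.** A classifier is a map $h:\mathbb R^d\to\{-1,0,1\}$, such as the sign of a real function. The value $0$ always counts as a mistake. Given a class $\mathcal H$, a labeled set $T$ is *$\gamma$-separable* if some $h\in\mathcal H$ satisfies
$$h(x')=y\quad\text{whenever }(x,y)\in T\text{ and }\|x'-x\|<\gamma .$$
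For halfspaces this is the usual geometric margin. A distribution is $\gamma$-separable if its support is.

## 3 Settings

**Loss function.** The dataset $S$ consists of $n\ge2$ i.i.d. examples from a distribution $D$ on $\mathcal B^d\times\{\pm1\}$. We write $\hat{\mathcal R}_S(g)$ for the number of mistakes of $g$ on $S$, $\tilde{\mathcal R}_S=\hat{\mathcal R}_S/n$ for their fraction, and $\mathcal R_D$ for the population risk.

**Assumption.** $\mathcal H$ is *rotation-invariant*: $h\circ U\in\mathcal H$ for every $h\in\mathcal H$ and every orthogonal matrix $U$.

**Definition 3.1 (Margin dimension).** $V(\gamma)$ is the largest size of a subset of $\mathcal B^d$ all of whose labelings are $\gamma$-separable, or $1$ if that size is zero.

The function $V$ is finite and nonincreasing. Without privacy, $\Theta(V(\gamma))$ examples are necessary and sufficient to learn $\gamma$-separable distributions to small constant error (Alon et al., 2021).

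**Problem setup.** The learner knows $\mathcal H$ and may output any measurable classifier. It must be private on all datasets, separable or not.

## 4 Main Result

**Theorem 4.1.** Let $\mathcal H$ be rotation-invariant, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$. Algorithm 2 is $\varepsilon$-DP. With probability at least $1-\beta$, its output $\hat g$ satisfies the following, simultaneously for all $\gamma\in(0,1]$ and $S_{\rm out}\subseteq S$ such that $S\setminus S_{\rm out}$ is $\gamma$-separable:
$$\tilde{\mathcal R}_S(\hat g)\le\frac{|S_{\rm out}|}{n}+\Delta,\qquad \mathcal R_D(\hat g)\le\Big(1+\frac\varepsilon2\Big)\frac{|S_{\rm out}|}{n}+\Delta,$$
where
$$\Delta=O\left(\frac{V(\gamma/4)^2\log^3(n/\beta)}{\gamma^2\varepsilon n}\right).$$

Consequently, a sequence of rotation-invariant classes is learnable at every margin with a sample size independent of $d$ if and only if it is learnable in that sense under pure DP.

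**Theorem 4.2.** There is an absolute constant $C$ such that the following holds whenever $0<\gamma\le1/C$ and $v\ge C\log(1/\gamma)$. There is a rotation-invariant class, in dimension $d=O(v^2/\gamma^2)$, with $V(\gamma')\le v$ for all $\gamma'>0$ and with these properties.

1. Let $\varepsilon\le1$ and $\alpha\le1/8$. An $\varepsilon$-DP learner with expected risk at most $\alpha$ on every $\gamma$-separable distribution needs
$$n=\Omega\left(\frac{v^2}{\gamma^2\varepsilon\alpha\log(v/\gamma)}\right).$$
2. Let $\delta\le(\gamma/v)^9$. A $(1,\delta)$-DP learner with expected risk at most $1/8$ on every $\gamma$-separable distribution needs
$$n=\Omega\left(\frac{v^{3/2}}{\gamma^2\sqrt{\log(v/\gamma)}}\right).$$

The proofs are in Appendices B–D. Part 1 matches Theorem 4.1 up to logarithms. Part 2, with $v$ of order $\log(1/\gamma)$, shows that the exponent of $\gamma$ is also optimal under approximate DP.

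Theorem 4.1 converts non-private margin bounds into private ones without using how they were proved.

**Corollary 4.3.** Let $\mathcal F$ be a rotation-invariant class of $\Lambda$-Lipschitz real functions. Suppose that, for every $m$, its empirical Rademacher complexity on any $m$ points of $\mathcal B^d$ is at most $R/\sqrt m$. For $\varepsilon\le1$ and $0<\kappa\le\min\{R,\Lambda\}$, there is an $\varepsilon$-DP algorithm such that, with high probability,
$$\mathcal R_D(\hat g)\le\Big(1+\frac\varepsilon2\Big)\min_{f\in\mathcal F}\frac{|\{i:y_if(x_i)<\kappa\}|}{n}+\tilde O\left(\frac{R^4\Lambda^2}{\kappa^6\varepsilon n}\right).$$

*Proof.* Let $h_f$ equal $\operatorname{sign}f$ where $|f|\ge\kappa/2$, and $0$ elsewhere. If these classifiers shatter $m$ points, then $\kappa/2\le R/\sqrt m$. So $V\le4R^2/\kappa^2$ at every margin. The examples with $yf(x)\ge\kappa$ are $\kappa/(2\Lambda)$-separable. Apply Theorem 4.1. ∎

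For instance, the network bounds of Golowich et al. (2018) become private bounds with no dependence on width.

## 5 Algorithms

The algorithm builds a finite list of classifiers without looking at the data, and then selects one privately.

### 5.1 Base Algorithm: Projected One-Inclusion Predictors

Fix $\gamma$, and let $v=V(\gamma/2)$ and $m=3v$. The *one-inclusion predictor* $\mathsf P(T,z)\in\{\pm1\}$ takes $m$ unordered labeled points $T$ and a test point $z$. We use only the following property (Fact A.2).

**(LOO)** On any $\gamma/2$-separable list of $m+1$ examples in $\mathcal B^d$, predicting each label from the other $m$ examples gives at most $v$ mistakes.

We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. Below, $C_0$ is a large absolute constant.

**Algorithm 1: Candidates$(\gamma)$**

1. Set $k=\min\{d,\lceil C_0m\gamma^{-2}\log(n/\beta)\rceil\}$. If $k=d$, let $\Phi=I$. Otherwise draw $\Phi\in\mathbb R^{k\times d}$ with i.i.d. $N(0,1/k)$ entries.
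2. Fix a $\gamma/4$-net $\mathcal N\subset\mathcal B^k$ of size at most $(9/\gamma)^k$. Define $\pi(x)$ by projecting $\Phi x$ onto $\mathcal B^k$ and rounding to the nearest point of $\mathcal N$.
3. Let $\ell$ be the least odd integer above $18\log(2n)$. Output the list $\mathcal G_\gamma$ of all classifiers
$$x\mapsto\operatorname{majority}\big(\mathsf P(T_1,\pi(x)),\dots,\mathsf P(T_\ell,\pi(x))\big),\qquad T_j\in(\mathcal N\times\{\pm1\})^m .$$

### 5.2 Construction of the Main Algorithm

**Algorithm 2: Private adaptive margin learner**

1. Let $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Run Algorithm 1 for each $\gamma\in\Gamma$.
2. Concatenate the lists. Give each $g\in\mathcal G_\gamma$ the penalty $\operatorname{pen}(g)=\log(|\Gamma||\mathcal G_\gamma|)$.
3. Output $g$ with probability proportional to $\exp\big(-\frac\varepsilon2\hat{\mathcal R}_S(g)-2\operatorname{pen}(g)\big)$.

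Only the last step reads $S$. It is the exponential mechanism of McSherry and Talwar (2007).

## 6 Proof Sketch

### 6.1 Margin Preservation on Small Subsets

**Lemma 6.1.** With probability at least $1-\beta/3$, the following holds at every scale $\gamma\in\Gamma$. For each set $X$ of at most $m+1$ input points of $S$, there is an orthogonal $U$ with $\|\pi(x)-Ux\|\le\gamma/2$ for all $x\in X$.

The rotation, and hence the separating classifier, varies with $X$. Property (LOO) is unaffected, because it concerns only $m+1$ points at a time. It therefore gives a weak learner for every distribution on the inliers, and a short majority vote fits them all.

**Lemma 6.2.** On the event of Lemma 6.1, for every $\gamma\in\Gamma$ and every $\gamma$-separable $S_{\rm in}\subseteq S$, some $g\in\mathcal G_\gamma$ makes no mistake on $S_{\rm in}$.

Such a vote is described by $\tilde O(V)$ points of $\tilde O(V/\gamma^2)$ bits each, which explains the rate.

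### 6.2 Adapting to the Margin and the Outliers

**Lemma 6.3.** Let $\varepsilon\le1$, and let a finite list and its penalties be independent of $S$, with $\sum_ge^{-\operatorname{pen}(g)}\le1$. Then step 3 of Algorithm 2 is $\varepsilon$-DP. Put
$$A=\min_g\Big\{\hat{\mathcal R}_S(g)+\frac4\varepsilon\big(\operatorname{pen}(g)+\log(3/\beta)\big)\Big\}.$$
With probability at least $1-2\beta/3$, we have $\hat{\mathcal R}_S(\hat g)\le A$ and $n\mathcal R_D(\hat g)\le(1+\varepsilon/2)A$.

Appendix B proves these lemmas and combines them.

### 6.3 The Lower Bounds

A hard classifier labels small balls around the words of a fixed code, placed in an unknown orientation. The Gram matrix of about $v$ positive words is never close to that of as many negative words. This bounds the margin dimension (Lemma C.2).

The code has about $\gamma^{-2}$ blocks, each of dimension about $v$. Within a block, the Gram matrix of slightly fewer words reveals almost nothing about their labels. A moment calculation then shows that a fixed classifier fits a randomly oriented block with probability $e^{-\tilde\Omega(v^2)}$.

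Distinct blocks have correlations of order $\pm\gamma$, with the signs of a Hadamard matrix. These correlations let words in different blocks identify one another. They are also weak enough that the exponents of the blocks add, giving $\tilde\Omega(v^2/\gamma^2)$ (Lemma C.3). Group privacy then proves part 1 of Theorem 4.2, and a Fisher information bound proves part 2.

## 7 Discussion

### 7.1 More General Case

The projection argument also applies to an individual learning rule and distribution. Let $\mathsf L(T,x)$ be a measurable rule that predicts from $m$ examples and is unchanged when all its input points are rotated together. Draw $m$ training examples and one test example from $D$. Let $\mathcal R_D^\gamma(\mathsf L)$ be the probability that moving each of these points by at most $\gamma$ can make $\mathsf L$ err.

**Theorem 7.1.** For $\varepsilon,\gamma\in(0,1]$, there is an $\varepsilon$-DP algorithm such that, for every $D$,
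$$\mathbb E\,\mathcal R_D(\hat g)\le\Big(1+\frac\varepsilon2\Big)\mathcal R_D^\gamma(\mathsf L)+\tilde O\left(\frac{m^2}{\gamma^2\varepsilon n}\right).$$

The proof is at the end of Appendix B.

### 7.2 Further Improvements and Future Directions

Our results concern sample size. The learner is improper and is not efficient, so it does not settle the question of Wang et al. (2025) about attaining $|S_{\rm out}|/n$ in polynomial time. Particular classes, including halfspaces, admit better rates than the worst-case one. Under approximate DP, our bounds differ by a factor of $\sqrt V$.

**Question 7.2.** What is the optimal joint dependence on $V$ and $\gamma$ under approximate DP?

## Appendix A. Auxiliary facts

**Fact A.1 (Davidson and Szarek, 2001).** For $j\le k$, with probability at least $1-2e^{-s^2/2}$, all singular values of a standard Gaussian $k\times j$ matrix lie within $\sqrt j+s$ of $\sqrt k$. A standard Gaussian $\xi\in\mathbb R^r$ satisfies $\mathbb P(\|\xi\|>\sqrt r+s)\le e^{-s^2/2}$.

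**Fact A.2 (Haussler et al., 1994).** Take a family of binary labelings of a finite set, of VC dimension at most $v$. Join two labelings when they differ at exactly one point. This graph has an orientation with all out-degrees at most $v$.

To define $\mathsf P$, fix such an orientation for the $\gamma/2$-separable labelings of each finite set. Given $(T,z)$, use the set of distinct points among $T$ and $z$. If one labeling agrees with $T$, predict with it. If two do, they form an edge, and we predict with its head. If none does, predict $+1$. Distinct leave-one-out mistakes correspond to distinct edges leaving the true labeling, which proves (LOO).

**Fact A.3 (Saint Raymond, 1984).** The nuclear-norm unit ball in $\mathbb R^{m\times m}$ has volume at most $(C_1m^{-3/2})^{m^2}$, for an absolute constant $C_1$.

**Fact A.4 (Chen et al., 2015, Theorem 1).** Let $W_1,\dots,W_L$ be centered jointly Gaussian vectors with covariance $T$ and diagonal blocks $T_{ll}$. If $T\preceq p\operatorname{diag}(T_{11},\dots,T_{LL})$, then for nonnegative measurable $f_l$,
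$$\mathbb E\prod_lf_l(W_l)\le\prod_l\big(\mathbb Ef_l(W_l)^p\big)^{1/p}.$$

**Fact A.5 (Gross, 1975).** If $\mu$ has a smooth positive density $f$ with respect to the standard Gaussian measure $\varphi$, then $\mathrm{KL}(\mu\|\varphi)\le\frac12\mathbb E_\mu\|\nabla\log f\|^2$.

## Appendix B. Proofs of the upper bounds

**Proof of Lemma 6.1.** If $k=d$, take $U=I$. Otherwise fix $X$, and let $E$ be its span. Apply Fact A.1 with $s=\gamma\sqrt k/4-\sqrt{m+1}$. For large $C_0$, all singular values of $\Phi|_E$ lie in $[1-\gamma/4,1+\gamma/4]$, except with probability $\beta/(3|\Gamma|n^{m+1})$.

The polar decomposition then gives an isometry $U:E\to\mathbb R^k$ with $\|\Phi x-Ux\|\le\gamma\|x\|/4$ on $E$. Extend it to an orthogonal map of $\mathbb R^d$. For $x\in X$ we have $Ux\in\mathcal B^k$, so projecting $\Phi x$ onto that ball does not increase its distance to $Ux$. Rounding adds at most $\gamma/4$. Finish with a union bound over the scales and the at most $n^{m+1}$ sets $X$. ∎

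**Proof of Lemma 6.2.** Assume $S_{\rm in}$ is nonempty, and let $h$ separate it with margin $\gamma$. Take any $m+1$ of its examples, allowing repetition, and the corresponding $U$. Their images under $\pi$ are separated with margin $\gamma/2$ by $h\circ U^{-1}\in\mathcal H$. So (LOO) applies to them.

Let $p$ be any distribution on $S_{\rm in}$. By exchangeability,
$$\mathbb P_{T\sim p^m,\,(x,y)\sim p}\big(\mathsf P(\pi T,\pi(x))\ne y\big)\le\frac v{m+1}<\frac13 .$$
The minimax theorem gives a distribution on $T\in S_{\rm in}^m$ under which each example of $S_{\rm in}$ is misclassified with probability at most $1/3$. Draw $T_1,\dots,T_\ell$ independently from it. By Hoeffding's inequality, their majority errs on a given example with probability at most $e^{-\ell/18}\le1/(2n)$. Hence some such majority is correct on all of $S_{\rm in}$, and it belongs to $\mathcal G_\gamma$. ∎

**Proof of Lemma 6.3.** Replacing one example changes each weight, and the sum of the weights, by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

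Put $s_0=\log(3/\beta)$ and $s(g)=\operatorname{pen}(g)+s_0$. The minimizer defining $A$ has weight $e^{-\varepsilon A/2+2s_0}$. Any $g$ with $\hat{\mathcal R}_S(g)+2s(g)/\varepsilon>A$ has weight at most $e^{-\varepsilon A/2+s_0}e^{-\operatorname{pen}(g)}$. Summing over such $g$ shows that, except with probability $\beta/3$,
$$\hat{\mathcal R}_S(\hat g)+2s(\hat g)/\varepsilon\le A. \tag{1}$$

By the multiplicative Chernoff bound and a union bound, except with probability $\sum_ge^{-s(g)}\le\beta/3$, every $g$ satisfies $n\mathcal R_D\le\hat{\mathcal R}_S+\sqrt{2sn\mathcal R_D}$, where $s=s(g)$. Solving this inequality gives
$$n\mathcal R_D\le\hat{\mathcal R}_S+\sqrt{2s\hat{\mathcal R}_S}+2s\le\Big(1+\frac\varepsilon2\Big)\Big(\hat{\mathcal R}_S+\frac{2s}\varepsilon\Big).$$
The last step uses $\sqrt{2s\hat{\mathcal R}_S}\le\varepsilon\hat{\mathcal R}_S/2+s/\varepsilon$ and $\varepsilon\le1$. Now apply (1). ∎

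**Proof of Theorem 4.1.** The lists are independent of $S$, so Lemma 6.3 gives privacy. Assume the events of Lemmas 6.1 and 6.3.

The claim is trivial for $\gamma<1/n$. Otherwise choose $\gamma'\in\Gamma\cap(\gamma/2,\gamma]$. By Lemma 6.2, some $g\in\mathcal G_{\gamma'}$ has $\hat{\mathcal R}_S(g)\le|S_{\rm out}|$. At this scale $m\le3V(\gamma/4)$, so
$$\operatorname{pen}(g)\le\log|\Gamma|+\ell m\big(k\log(9/\gamma')+\log2\big)=O\big(V(\gamma/4)^2\gamma^{-2}\log^3(n/\beta)\big).$$
Substitute this $g$ into the definition of $A$. ∎

**Proof of Theorem 7.1.** Construct $\pi$ as in Algorithm 1, with the given $m$ and $\beta=1/(3n)$. List the classifiers $x\mapsto\mathsf L(T,\pi(x))$ for $T\in(\mathcal N\times\{\pm1\})^m$. Give each the logarithm of the list size as its penalty, which is $\tilde O(m^2/\gamma^2)$.

Draw $T\sim D^m$ and a test example independently of everything else. With probability at least $1-\beta$, these points admit a $U$ as in Lemma 6.1. Then $\mathsf L(\pi T,\pi(x))=\mathsf L(U^{-1}\pi T,U^{-1}\pi(x))$, and the points on the right are within $\gamma$ of the original ones. Hence $\mathbb E\min_g\tilde{\mathcal R}_S(g)\le\mathcal R_D^\gamma(\mathsf L)+\beta$. Apply Lemma 6.3 and take expectations. ∎

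## Appendix C. The hard class

### C.1 Parameters and the code

The symbols $m$ and $k$ are redefined for the remaining appendices. Let $m$ be the largest even integer with $2m\le v$. Let $L$ be a power of two with $c_0/(2\gamma^2)<L\le c_0/\gamma^2$, where the absolute constant $c_0\le1$ is fixed in Lemma C.1. Set
$$r=4m,\qquad k=Lr,\qquad N=2^m,\qquad B=9r/\gamma^2 .$$
We take $C$ in Theorem 4.2 large, so that $m$ and $1/\gamma$ are large and $N\ge(m/\gamma)^{100}$. Let $t$ be the largest even integer with $B^t\le N^{1/4}$. Then $8\le t\le m$, and we define
$$b:=\frac{Lt\log N}{48}=\Theta\left(\frac{v^2}{\gamma^2\log(v/\gamma)}\right).$$
Note that $k/100\le b\le(m/\gamma)^2$.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $L$, and let $Q=I+H/(2\sqrt L)$. Then
$$\tfrac12I\preceq Q\preceq\tfrac32I,\qquad|Q_{ll'}|\ge\frac1{2\sqrt L}\quad\text{for all }l,l'.$$
Let $u_1,\dots,u_L$ be the columns of $Q^{1/2}$.

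The index set $\mathcal I$ is a disjoint union of blocks $\mathcal I_1,\dots,\mathcal I_L$, each of size $N$. For each $a\in\mathcal I$, independently draw $\tilde c_a\sim N(0,I_r/r)$ and a uniform label $y_a\in\{\pm1\}$. Obtain $c_a$ by rounding each coordinate of $\tilde c_a$ toward zero to a multiple of $\gamma/\sqrt r$. For $a\in\mathcal I_l$, put
$$\tilde p_a=u_l\otimes\tilde c_a,\qquad p_a=u_l\otimes c_a\in\mathbb R^k .$$

For a tuple $\mathbf a=(a_1,\dots,a_{2m})$, let $M(\mathbf a)$ be the $m\times m$ matrix with entries $\langle\tilde p_{a_i},\tilde p_{a_{m+j}}\rangle$. For a $t\times t$ matrix $\Xi$, let
$$w_l(\Xi)=N^{-t}\sum y_{a_1}\cdots y_{a_t},$$
where the sum is over the tuples in $\mathcal I_l^t$ for which $c_{a_1},\dots,c_{a_t}$ have Gram matrix $\Xi$.

**Lemma C.1.** With positive probability, all of the following hold.

- (i) $\|\tilde c_a\|\le2$ for all $a$. Hence $\|p_a\|^2,\|\tilde p_a\|^2\le6$.
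- (ii) $|\mathcal I|^{-1}\sum_ap_ap_a^\top\preceq(3/k)I$.
- (iii) $\|M(\mathbf a)-M(\mathbf a')\|_*>136\gamma m$ whenever the $4m$ indices in $\mathbf a,\mathbf a'$ are distinct.
- (iv) $\sum_\Xi|w_l(\Xi)|\le N^{-t/8}$ for every $l$.

*Proof.* (i) By Fact A.1, the failure probability is at most $LNe^{-r/2}\le(4/e^2)^m$.

(ii) Let $\Sigma_l=N^{-1}\sum_{a\in\mathcal I_l}c_ac_a^\top$. The coordinates of $c_a$ are independent and symmetric, so $\mathbb E\Sigma_l\preceq I/r$. Also $\mathbb E\|\Sigma_l-\mathbb E\Sigma_l\|_F^2\le\mathbb E\|c_a\|^4/N\le3/N$. Hence all $\Sigma_l\preceq2I/r$, except with probability $3Lr^2/N$. On that event, $L^{-1}\sum_lu_lu_l^\top\otimes\Sigma_l\preceq(3/k)I$.

(iii) Fix $\mathbf a,\mathbf a'$, and condition on all the vectors other than $\tilde c_{a_{m+1}},\dots,\tilde c_{a_{2m}}$. This fixes $M(\mathbf a')$ and $X=[\tilde c_{a_1},\dots,\tilde c_{a_m}]$. Column $j$ of $M(\mathbf a)$ equals $D_jX^\top\tilde c_{a_{m+j}}$, where $D_j$ is a diagonal matrix of entries of $Q$. The columns are independent Gaussians, so the density of $M(\mathbf a)$ is at most
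$$\Big[(2\sqrt L)^m\,(r/2\pi)^{m/2}\det(X^\top X)^{-1/2}\Big]^m\le(Lr)^{m^2/2}\det(X^\top X)^{-m/2}.$$

By Gram–Schmidt, $\det(X^\top X)$ is a product of $m$ independent variables $\chi^2_\nu/r$, each with $\nu>3m$. For these,
$$\mathbb E(\chi_\nu^2/r)^{-m/2}=\prod_{j=1}^{m/2}\frac r{\nu-2j}\le2^{m/2}.$$
Multiply the density bound by the volume in Fact A.3 and average over $X$. This gives
$$\mathbb P\big(\|M(\mathbf a)-M(\mathbf a')\|_*\le136\gamma m\big)\le\big(136\,C_1\gamma\sqrt{8L}\big)^{m^2}\le512^{-m^2},$$
where the last inequality fixes $c_0$. There are at most $(LN)^{4m}\le256^{m^2}$ pairs of tuples. So (iii) fails with probability at most $2^{-m^2}$.

(iv) Condition on vectors satisfying (i). Each $\langle c_a,c_{a'}\rangle$ is a multiple of $\gamma^2/r$ in $[-4,4]$, so at most $B^{t^2}$ matrices $\Xi$ occur. A product of $2t$ labels has mean zero unless every index occurs an even number of times. At most $(2t)^tN^t$ tuples in a block have that property. Therefore $\mathbb E\sum_\Xi w_l(\Xi)^2\le(2t/N)^t$. By Cauchy–Schwarz,
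$$\mathbb E\sum_\Xi|w_l(\Xi)|\le(2tB^t/N)^{t/2}\le N^{-t/4}.$$
By Markov's inequality, (iv) fails with probability at most $LN^{-t/8}$.

The four failure probabilities sum to less than one. ∎

From now on, fix vectors and labels satisfying Lemma C.1.

### C.2 The class and its margin dimension

Put $\tau=\gamma/\sqrt m$ and $d=\lceil C_2m/\tau^2\rceil$, for a large absolute constant $C_2$. Call $q=(q_a)_{a\in\mathcal I}\subset\mathbb R^d$ a *placement* if, for all $a,a'$,
$$\Big|\langle q_a,q_{a'}\rangle-\tfrac18\big(\langle p_a,p_{a'}\rangle+\mathbf 1\{a=a'\}\big)\Big|\le\tau. \tag{2}$$
Every placement has $1/3\le\|q_a\|\le1$, and $\|q_a-q_{a'}\|\ge1/3$ for $a\ne a'$.

Let $h_q$ equal $y_a$ on the open $\gamma$-ball around $q_a$, equal $+1$ on the open $\gamma$-ball around the origin, and equal $0$ elsewhere. These balls are disjoint. The class $\mathcal H=\{h_q:q\text{ is a placement}\}$ is rotation-invariant, since (2) involves only inner products.

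**Lemma C.2.** $V(\gamma')<2m\le v$ for every $\gamma'>0$.

*Proof.* Suppose $\mathcal H$ shatters $x_1,\dots,x_{2m}$. Each $x_i$ can be labeled $-1$, so none is in the ball around the origin. Any two can receive different labels, so they are more than $1/3-2\gamma>2\gamma$ apart.

The all-positive and all-negative labelings give placements $q,q'$ and tuples $\mathbf a,\mathbf a'$ with
$$\|x_i-q_{a_i}\|<\gamma,\qquad\|x_i-q'_{a'_i}\|<\gamma,\qquad y_{a_i}=1,\qquad y_{a'_i}=-1 .$$
By the separation of the $x_i$ and the opposite labels, the $4m$ indices are distinct.

We use two estimates. First, let $X,Y,X',Y'$ each have $m$ columns of norm at most $3$, with corresponding primed and unprimed columns within $2\gamma$. Then
$$\|X^\top Y-X'^\top Y'\|_*\le\|X-X'\|_F\|Y\|_F+\|X'\|_F\|Y-Y'\|_F\le12\gamma m .$$
Second, an $m\times m$ matrix with entries bounded by $\tau$ has nuclear norm at most $m^{3/2}\tau=\gamma m$.

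Now compare the matrices of inner products between the two halves of a tuple along the chain
$$\tilde p_{\mathbf a}\to p_{\mathbf a}\to\sqrt8\,q_{\mathbf a}\to\sqrt8\,q'_{\mathbf a'}\to p_{\mathbf a'}\to\tilde p_{\mathbf a'} .$$
We get $\|M(\mathbf a)-M(\mathbf a')\|_*\le(12+8+96+8+12)\gamma m=136\gamma m$, which contradicts (iii). ∎

### C.3 No classifier fits many placements

Let $G\in\mathbb R^{d\times k}$ and $\xi_a\in\mathbb R^d$, for $a\in\mathcal I$, be independent and standard Gaussian. Define
$$q_a=(Gp_a+\xi_a)/\sqrt{8d}. \tag{3}$$
Each $\langle q_a,q_{a'}\rangle$ is an average of $d$ i.i.d. products of Gaussians of variance at most one, and its mean is the target value in (2). By Bernstein's inequality and a union bound over at most $16^m$ pairs, $q$ is a placement with probability at least $0.99$ when $C_2$ is large.

For a measurable $g:\mathbb R^d\to[-1,1]$, put
$$\bar g(z)=\mathbb E_\xi\,g\big((z+\xi)/\sqrt{8d}\big),\qquad Z_g(G)=\frac1{LN}\sum_ay_a\bar g(Gp_a),$$
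where $\xi$ is standard Gaussian.

**Lemma C.3.** For every $g$, we have $\mathbb E_G\exp\big(b(Z_g(G)-1/4)\big)\le1$.

*Proof.* Let $W_l=G(u_l\otimes I_r)$ and $F_l=N^{-1}\sum_{a\in\mathcal I_l}y_a\bar g(W_lc_a)$. Then $Z_g=L^{-1}\sum_lF_l$.

The entries of $W_l$ are i.i.d. centered Gaussians. So the joint law of $W_lc_{a_1},\dots,W_lc_{a_t}$ depends on the tuple only through its Gram matrix. Expanding the power and using (iv),
$$\mathbb EF_l^t\le\sum_\Xi|w_l(\Xi)|\le N^{-t/8}.$$
Let $\theta=b/L$. Since $t$ is even, $\mathbb P(F_l>1/8)\le8^tN^{-t/8}\le N^{-t/16}=e^{-3\theta}$. Because $F_l\le1$ and $e^{3\theta/8}\ge2$,
$$\mathbb Ee^{3\theta F_l}\le e^{3\theta/8}+1\le e^{3\theta/4}.$$

The joint covariance of $(W_l)_l$ is $Q\otimes I$, and $Q\preceq3\operatorname{diag}(Q)$. Fact A.4 with $p=3$ gives
$$\mathbb Ee^{bZ_g}\le\prod_l\big(\mathbb Ee^{3\theta F_l}\big)^{1/3}\le e^{b/4}.\qquad∎$$

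## Appendix D. Proof of Theorem 4.2

Lemma C.2 gives the bound on $V$. Extend the learner and its output to all of $\mathbb R^d$ by first projecting inputs onto $\mathcal B^d$. This preserves privacy.

Draw $q$ from (3), and let $D_q$ be uniform on the examples $(q_a,y_a)$. Write
$$Y_g=\frac1{LN}\sum_ay_ag(q_a)\ge1-2\mathcal R_{D_q}(g).$$
If the output $\hat g$ has expected $D_q$-risk at most $1/8$ whenever $q$ is a placement, then
$$\mathbb EY_{\hat g}\ge0.99\cdot\tfrac34-0.01>0.73. \tag{4}$$

### D.1 Pure privacy

Fix $g$. Given $G$, the variable $Y_g$ is an average of $LN$ independent terms in $[-1,1]$, with mean $Z_g(G)$. Hoeffding's lemma gives
$$\mathbb E\big[e^{b(Y_g-Z_g)}\mid G\big]\le e^{b^2/(2LN)}\le e^{b/8}.$$
Together with Lemma C.3, this shows $\mathbb Ee^{b(Y_g-3/8)}\le1$.

Run the learner on the mixture that draws from $D_q$ with probability $8\alpha$ and otherwise returns $(0,+1)$. For a placement $q$, this mixture is $\gamma$-separable. Expected risk at most $\alpha$ on it implies expected $D_q$-risk at most $1/8$, so (4) holds.

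Let $\nu$ be the law of the output on $n$ copies of $(0,+1)$. By group privacy, the law of $\hat g$ given $q$ is at most $\nu$ multiplied by
$$\mathbb Ee^{\varepsilon\,\mathrm{Bin}(n,8\alpha)}\le e^{16\varepsilon\alpha n}.$$
Hence $\mathbb Ee^{b(Y_{\hat g}-3/8)}\le e^{16\varepsilon\alpha n}$. Jensen's inequality and (4) give $n\ge b/(48\varepsilon\alpha)$, which is part 1.

### D.2 Approximate privacy

We show that $n\ge\sqrt{bk}/10$, which is the claimed bound. Since $b\ge k/100$, we may assume $n\le b$.

**An accurate output carries information.** Run the learner on $D_q$. The $n$ training indices and one test index are distinct, except with probability at most $(n+1)^2/(LN)\le0.01$. So, at a cost of $0.01$ in total variation, we may generate the examples as
$$\big(z_i/\sqrt{8d},\,y_{a_i}\big),\qquad z_i=Gp_{a_i}+\xi_i,$$
with independent uniform indices $a_i$ and fresh standard Gaussians $\xi_i$. In this model, (4) gives $\mathbb EZ_{\hat g}(G)\ge0.7$. By the variational formula for relative entropy and Lemma C.3,
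$$I(\hat g;G)\ge b\big(\mathbb EZ_{\hat g}(G)-\tfrac14\big)\ge0.45\,b .$$

The gradient in $G$ of the log-likelihood of $(a_i,z_i)_{i\le n}$ is $\sum_i\xi_ip_{a_i}^\top$. Define
$$\sigma(\hat g,G)=\mathbb E\Big[\sum_i\xi_ip_{a_i}^\top\Bigm|\hat g,G\Big],\qquad J=\mathbb E\|\sigma(\hat g,G)\|_F^2<\infty .$$
The law of $G$ given $\hat g$ is a mixture of the posteriors given $(a_i,z_i)_{i\le n}$. These are Gaussian, with covariances between $I/(1+6n)$ and $I$, so we may differentiate under the mixture. The logarithmic gradient of its density relative to the prior is then $\sigma(\hat g,\cdot)$. Fact A.5 gives $I(\hat g;G)\le J/2$, and therefore
$$J\ge0.9\,b. \tag{5}$$

**Privacy limits that information.** Let $T_i=\xi_i^\top\sigma(\hat g,G)p_{a_i}$, so that $J=\sum_i\mathbb ET_i$. Let $\hat g'$ be the output when example $i$ is resampled given $G$, and let $T_i'=\xi_i^\top\sigma(\hat g',G)p_{a_i}$. The pair $(\xi_i,a_i)$ is independent of $(\hat g',G)$. By (ii), $\mathbb E(T_i')^2\le3J/k$.

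Apply privacy conditionally on $G$, the indices and the noise vectors. This gives $\mathbb P(T_i>s)\le e\,\mathbb P(T_i'>s)+\delta$ for every $s$. Integrate over $s\in[0,R]$ and use $(T_i-R)_+\le T_i^2/(4R)$. Optimizing $R$ gives
$$\mathbb ET_i\le e\sqrt{3J/k}+\sqrt{\delta\,\mathbb ET_i^2}.$$
By Cauchy–Schwarz, conditional Jensen and Minkowski,
$$\mathbb ET_i^2\le n^2\,\mathbb E\|\xi_ip_{a_i}^\top\|_F^4\le108\,n^2d^2 .$$
Summing over $i$,
$$J\le en\sqrt{3J/k}+11n^2d\sqrt\delta .$$

We have $n\le b$, $bd=O((v/\gamma)^4)$ and $\sqrt\delta\le(\gamma/v)^{4.5}$. For large $C$, the last term is therefore at most $0.45\,b\le J/2$. It follows that $n\ge\sqrt{Jk/3}/(2e)$, and (5) gives
$$n\ge\frac{\sqrt{bk}}{10}=\Omega\left(\frac{v^{3/2}}{\gamma^2\sqrt{\log(v/\gamma)}}\right).\qquad∎$$
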